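\documentclass[10pt,fleqn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Exp}[1]{{\cal E}\!\left\{#1\right\}}
\newcommand{\Tp}{T_{\text{p}}}
\newcommand{\Tf}{T_{\text{f}}}
\newcommand{\nx}{n_x}
\newcommand{\up}{u_{\text{p}}}
\newcommand{\yp}{y_{\text{p}}}
\newcommand{\uf}{u_{\text{f}}}
\newcommand{\yf}{y_{\text{f}}}
\newcommand{\dpast}{d_{\text{p}}}
\newcommand{\dfut}{d_{\text{f}}}
\newcommand{\yfest}{\hat{y}_{\text{f}}}
\newcommand{\ymeas}{y_{\text{meas}}}
\newcommand{\Lup}{L_{u\text{p}}}
\newcommand{\Lyp}{L_{y\text{p}}}
\newcommand{\Lyup}{L_{yu\text{p}}}
\newcommand{\Luf}{L_{u\text{f}}}
\newcommand{\Lyuf}{L_{yu\text{f}}}
\newcommand{\Eup}{E_{u\text{p}}}
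\newcommand{\Eyp}{E_{y\text{p}}}
\newcommand{\Euf}{E_{u\text{f}}}
\newcommand{\Op}{O_{\text{p}}}
\newcommand{\Of}{O_{\text{f}}}
\newcommand{\Lamf}{\Lambda_{\text{f}}}
\newcommand{\kbar}{\bar{\kappa}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par}

\title{\LARGE \bf
A Return Difference Inequality for Signal Matrix Model Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman filter owes its guaranteed margins to the return difference inequality.
Signal matrix model predictive control replaces that filter with the best linear
unbiased predictor on a finite window of past data. This paper shows that, for
noise-free signal matrices, this predictor satisfies the same inequality up to a
factor of $\nx+2$, where $\nx$ is the plant order. The bound holds for every
multivariable linear time-invariant plant, stable or not, and every window long
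enough to determine the state. No factor below $\nx+1$ has this property. If the
order and the window length $\Tp$ grow with a limiting ratio in $(0,1)$, the
worst-case factor for one-step prediction is asymptotic to $\Tp\tan(\pi\nx/(4\Tp))$.
The upper bounds extend to the long-record limit of the predictor built from noisy,
stationary, open-loop data, with $\nx$ replaced by the order of the data process.
\end{abstract}

\section{Introduction}

Optimal filters come with a robustness guarantee. The steady-state Kalman predictor
satisfies the dual of the regulator's return difference
inequality~\cite{kalman,anderson}. This says that no sinusoidal sensor error is
amplified on its way to the innovation, once both are scaled by their nominal
covariances. The classical stability margins of optimal designs are derived from this
property~\cite{shaked}.

Data-driven predictive controllers do not contain such a filter. Subspace Predictive
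Control (SPC)~\cite{favoreel} and the methods based on Willems'
lemma~\cite{willems,coulson} recover the initial condition from the last $\Tp$
samples. Smith, Abdalmoaty and Yin~\cite{smith} use a Signal Matrix Model (SMM) to
derive the best linear unbiased estimate (BLUE) of the future output from this window,
and apply it to predictive control without regularisation. They also give its
covariance under white noise. A covariance is an average over frequency, and it leaves
open how large the response at a single frequency can be.

We ask how much of Kalman's inequality survives for this predictor. The answer is
expressed by a factor $\kappa$, a normalised squared peak gain, which is at most one
for the Kalman predictor. The Cauchy--Schwarz inequality gives $\kappa\le\Tp+1$ for
one-step prediction, which suggests that a long window might be paid for in
robustness. We show that the loss is limited by the plant order alone. For noise-free
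signal matrices, and any window that determines the state,
\[
\kappa\le\nx+2 ,
\]
whatever the poles, the number of outputs and the prediction horizon. The value
$\nx+1$ is attained. A second bound is asymptotically exact for one-step prediction
when $\nx/\Tp$ has a limit in $(0,1)$. Both bounds carry over to the long-record limit
of predictors built from noisy, stationary, open-loop data.

The SMM predictor is a data-based form of the unbiased finite impulse response
estimator~\cite{kwon}. Frequency-domain inequalities for finite-horizon designs have
been obtained from fake algebraic Riccati equations~\cite{bitmead}, but those concern
a recursive filter with a frozen gain, which is a different system.

The closest earlier work is on Steklov's problem of bounding the polynomials
orthonormal for a measure that dominates Lebesgue measure on the unit circle. These
are the normalised prediction error filters of a scalar signal in white noise.
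Aptekarev, Denisov and Tulyakov~\cite{adt} show that the Cauchy--Schwarz bound cannot
be improved if the signal is unrestricted. Denisov~\cite{denisov} treats Lebesgue
measure plus $p$ point masses, which corresponds to $p$ undamped modes. His method
(see also~\cite{erdelyi}) leads to a bound of order $p$ on the polynomials, and so of
order $p^2$ on $\kappa$. Estimates that pass through the $l_2$-norm of the predictor
cannot do better, as the square of that norm can be of order
$p^2/\Tp$~\cite{ostrovskii}. Our argument bounds the same polynomials by
$\sqrt{p+2}$. For the special case of Jacobi weights on an interval, a bound linear in
the parameters on the analogue of $\kappa$ is given in~\cite{nevai}.

Three established devices are used in the proofs. They are the insertion of a point
mass into a spectrum (see~\cite{adt}), the extension of an isometry to solve an
interpolation problem (see~\cite{agler}), and the Beurling--Selberg majorant of the
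sawtooth function~\cite{vaaler}.

\subsection{Notation}

The conjugate transpose of $X$ is $X^*$ and $\|X\|$ is its spectral norm. The
semidefinite order is written $\succeq$, and $\|x\|_P^2=x^*Px$. Vertical stacking is
denoted by $\col(\cdot)$, expectation by $\Exp{\cdot}$, and the principal argument by
$\Arg$. The open unit disc is $\mathbb{D}$. All random signals have zero mean, and
stationarity is meant in the wide sense.

\section{Data-Driven Prediction}

\subsection{The Signal Matrix Model Predictor}
\label{ss:smm}

The plant $G$ is linear and time-invariant, with $n_y$ outputs and order $\nx$. Its
output is measured as $\ymeas=y+v$, where $v$ is white with covariance
$\Sigma_v\succ0$. The subscripts p and f denote stacked samples over a past window of
length $\Tp\ge1$ and the adjoining future window of length $\Tf\ge1$. With $(A,C)$
taken from a minimal realisation of $G$, define
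\[
\Op=\col(CA^k)_{k=0}^{\Tp-1},\qquad
\Of=\col(CA^k)_{k=\Tp}^{\Tp+\Tf-1}.
\]
We call the SMM \emph{exact} if the columns of its Hankel matrices span the
noise-free trajectories of length $\Tp+\Tf$, and $\Op$ has full column rank.

In~\cite{smith} two LQ factorisations reduce an exact SMM to
\begin{equation}
\label{e:smm}
\begin{bmatrix}\up\\ \yp\\ \uf\\ \yf\end{bmatrix}
=\begin{bmatrix}\Lup&0&0\\ \Lyup&\Lyp&0\\ S_{uu}&S_{uy}&\Luf\\
S_{yu}&S_{yy}&\Lyuf\end{bmatrix}
\begin{bmatrix}x_u\\ x_y\\ x_{\text{f}}\end{bmatrix},
\end{equation}
where $\Lup$ and $\Luf$ are invertible and $\Lyp$ has $\nx$ independent columns. Let
$\Psi=S_{yy}-\Lyuf\Luf^{-1}S_{uy}$ and $\Sigma_V=I_{\Tp}\otimes\Sigma_v$. The BLUE of
$\yf$ is
\[
\yfest=\Eup\up+\Eyp y_{\text{p,meas}}+\Euf\uf ,
\]
in which $\Euf=\Lyuf\Luf^{-1}$, the matrix $\Eup$ makes the prediction exact for
noise-free signals, and
\begin{equation}
\label{e:blue}
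\begin{aligned}
\Eyp&=\Psi(\Lyp^T\Sigma_V^{-1}\Lyp)^{-1}\Lyp^T\Sigma_V^{-1},\\
\cov(\yfest)&=\Psi(\Lyp^T\Sigma_V^{-1}\Lyp)^{-1}\Psi^T .
\end{aligned}
\end{equation}
Setting $\up=0$ and $\uf=0$ in~(\ref{e:smm}) shows that the columns of
$\col(\Lyp,\Psi)$ are a basis for the free responses of $G$. We may therefore replace
$(\Lyp,\Psi)$ by $(\Op,\Of)$ in~(\ref{e:blue}). In particular, neither matrix
in~(\ref{e:blue}) depends on the experiment that produced an exact SMM.

\subsection{Problem Formulation}

Suppose that $\ymeas=y+d$ for an arbitrary signal $d$, and evaluate $\yfest$ at the
input that is subsequently applied. In open or closed loop, the prediction residual
is
\begin{equation}
\label{e:residual}
y_{\text{f,meas}}-\yfest=\dfut-\Eyp\dpast .
\end{equation}
In the nominal case, $d=v$, its covariance is
$\Lamf=I_{\Tf}\otimes\Sigma_v+\cov(\yfest)$. We define
\begin{equation}
\label{e:kappa}
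\kappa=\frac{1}{\Tf}\,\max_{d}\ \|\dfut-\Eyp\dpast\|^2_{\Lamf^{-1}},
\end{equation}
where the maximum is over the sinusoids $d(k)=\eta\zeta^k$ with $|\zeta|=1$,
$\eta\in\mathbb{C}^{n_y}$ and $\eta^*\Sigma_v^{-1}\eta=1$.

For $\Tf=1$ write $\Eyp=[\,E_{\Tp}\ \cdots\ E_1\,]$ and
$S(z)=I-\sum_{l=1}^{\Tp}E_lz^{-l}$. Then
\[
\kappa=\big\|\Lamf^{-1/2}\,S\,\Sigma_v^{1/2}\big\|_\infty^2 .
\]
For a steady-state Kalman predictor with gain $K$, the filter corresponding to $S$ is
the inverse of the return difference $I+C(zI-A)^{-1}K$. When the process and
measurement noises are uncorrelated, Kalman's inequality reads
$S\Sigma_vS^*\preceq\Lamf$ on the unit circle, or $\kappa\le1$.

This cannot be expected of the BLUE, because $\Lamf$ is now the \emph{mean} of
$S\Sigma_vS^*$ over the circle. For a single output, $\kappa\le1$ would force $|S|$ to
be constant, and hence $\Eyp=0$.

\begin{problem}
\label{p:main}
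Determine how large $\kappa$ can be, in terms of the plant order $\nx$ and the window
length $\Tp$.
\end{problem}

Unbiasedness alone gives no bound that is uniform in $\Tp$. Take $n_y=\Tf=1$. Up to
scaling, the residual filters of unbiased predictors are dense in the orthogonal
complement of the free responses, which has dimension $\Tp+1-\nx$. The projection of
$\col(\zeta^k)$ onto that subspace has mean squared norm $\Tp+1-\nx$ over the circle.
The supremum of $\kappa$ over unbiased predictors is at least this large.

\section{Bounds on the Return Difference}

Our approach is to express the peak gain as the information that one more sample
provides about the amplitude of a sinusoid. White noise limits the total information.
The finite order limits how abruptly its growth can stop. Together these bound every
increment.

The results are stated in terms of a function $\kbar$. Set $\kbar(n,T)=n+2$ for
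$T<n$, and for $T\ge n$ set
\begin{equation}
\label{e:kbar}
\begin{aligned}
\kbar(n,T)&=\min\big\{n+2,\ m+\tfrac14\log(1+4m)+\tfrac12\big\},\\
m&=(T+2)\tan\frac{\pi(n+1)}{4(T+1)} .
\end{aligned}
\end{equation}
As $\tan(\theta)/\theta$ is increasing, $\kbar$ is nonincreasing in $T$.

\subsection{Derivation for Stationary Signals}
\label{ss:stationary}

Let $w$ be a stationary vector signal, possibly complex. We say that $w$ has
\emph{order at most $n$} if
\[
\Exp{w(k+j)w(k)^*}=C_wA_w^{j-1}B_w,\qquad j\ge1,
\]
for some matrices with $A_w$ of size $n\times n$. Undamped sinusoidal components are
allowed. We call $w$ \emph{nonsingular} if the covariance $R_t$ of
$\col(w(k))_{k=0}^{t-1}$ is positive definite for every $t$. Let $\Lambda_t$ be the
error covariance of the best linear prediction of $w(t)$ from $w(0),\dots,w(t-1)$.

The first tool limits the partial correlations of $w$. These are known to decay
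exponentially for invertible ARMA signals~\cite{inoue}, at a rate that depends on the
signal. We need a multivariable bound that depends only on the order. Both of the
lemmas that follow are proven in the Appendix.

\begin{lemma}
\label{l:parcor}
If $w$ is nonsingular and of order at most $n$, then for every $t>n$,
\[
\Lambda_t\succeq\cos^2\!\Big(\frac{\pi n}{2t}\Big)\,\Lambda_{t-1}.
\]
\end{lemma}

Fix a vector $h\ne0$ and a point $\zeta$ on the unit circle, and define
\[
h_t=\col(h\zeta^k)_{k=0}^{t-1},\qquad J_t=h_t^*R_t^{-1}h_t .
\]
This is the information about $\beta$ in $t$ samples of $w(k)+\beta h\zeta^k$.

\begin{lemma}
\label{l:increment}
Let $w$ be nonsingular and of order at most $n$. If $J_t\le t$ for all $t\ge1$, then
for all $T\ge1$,
\[
J_{T+1}-J_T\le\kbar(n,T).
\]
\end{lemma}

This gives the bound announced for Steklov's problem. If a scalar $w$ has the
spectral measure $d\theta/2\pi$ plus $p$ point masses, then its order is at most $p$
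and $R_t\succeq I$. With $h=1$ we have $J_t\le t$ and
$J_{T+1}-J_T=|\varphi_T(\zeta)|^2$, where $\varphi_T$ is the orthonormal polynomial of
degree $T$. Hence $|\varphi_T|\le\sqrt{p+2}$ on the circle, for all degrees, masses
and locations. The value $\sqrt{p+1}$ is approached in~\cite[Theorem~2.1]{adt}.

We next pass from information to multi-step prediction.

\begin{lemma}
\label{l:regression}
Let $w=\col(u,y_0+v)$ be nonsingular and of order at most $n$. Assume that $v$ is
white with covariance $\Sigma_v\succ0$ and is uncorrelated with $u$ and $y_0$ at all
lags. Regress the future outputs on the past inputs, past outputs and future inputs.
Let $\Eyp$ be the coefficient of the past outputs, and $\Lamf$ the residual
covariance. Then~(\ref{e:kappa}) satisfies $\kappa\le\kbar(n,\Tp)$.
\end{lemma}

To see this, take $\eta$ and $\zeta$ as in~(\ref{e:kappa}) and $h=\col(0,\eta)$. As
$\Sigma_v\succeq\eta\eta^*$, we have
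$R_t\succeq I_t\otimes hh^*\succeq h_th_t^*/t$, and so $J_t\le t$. Partition
$R_{\Tp+\Tf}$ into the regressors and the future outputs. The Schur complement
formula gives
\[
J_{\Tp+\Tf}=J'+\|\dfut-\Eyp\dpast\|^2_{\Lamf^{-1}},
\]
where $J'$ is the corresponding quadratic form for the regressors alone. These
include the whole past window, so the same formula gives $J'\ge J_{\Tp}$. By
Lemma~\ref{l:increment}, each of the $\Tf$ increments from $J_{\Tp}$ to $J_{\Tp+\Tf}$
is at most $\kbar(n,\Tp)$. This proves Lemma~\ref{l:regression}.

\subsection{The Optimal Multi-step Predictor}

The BLUE makes no stationarity assumption, and the plant may be unstable. It is
nevertheless a limit of the regressions in Lemma~\ref{l:regression}, for a fictitious
experiment of order at most $\nx$. The details are in the Appendix.

\begin{theorem}
\label{t:main}
Given a plant of order $\nx$, an exact SMM, and any $\Sigma_v\succ0$ and $\Tf\ge1$,
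the BLUE predictor satisfies
\[
\kappa\le\kbar(\nx,\Tp)\le\nx+2 .
\]
\end{theorem}

For example, every fourth-order plant with $\Tp=40$ has $\kappa<5.25$. The one-step
Cauchy--Schwarz bound is $41$.

There is little room for improvement. For $\Tp\ge n$, let $\kappa^\star(n,\Tp)$ be the
supremum of $\kappa$ over the BLUE predictors, with an exact SMM and $\Tf=1$, of real
single-input single-output plants of order at most $n$.

\begin{theorem}
\label{t:sharp}
The worst-case factor satisfies:\\
\hspace*{\parindent}{\it a)} $\kappa^\star(n,n)=n+1$ for every $n\ge1$;\\
\hspace*{\parindent}{\it b)} if $n,\Tp\to\infty$ with $n/\Tp\to\nu\in(0,1)$, then
\[
\kappa^\star(n,\Tp)/\Tp\ \longrightarrow\ \tan(\pi\nu/4).
\]
Both statements remain true if only stable plants are admitted.
\end{theorem}

For large orders, lengthening the window from $n$ to a large fixed multiple of $n$
therefore reduces the worst case only from about $n$ to about $\pi n/4$. The plants
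used to prove {\it b)} have undamped, harmonically spaced modes, as in a vibrating
string. The disturbance is a constant sensor offset.

\subsection{Noisy Signal Matrices}

For noisy data the choice made in~\cite{smith} is to give $\Lyp$ its maximal number of
columns, $n_y\Tp$, and to regard the SMM as a high-order model. One might then expect
$\kappa$ to be governed by $n_y\Tp$. For long open-loop records it is governed by the
order of the process that generated the data.

With this choice, and data of full row rank, $\Lyp$ is invertible and
$\Eyp=\Psi\Lyp^{-1}$. Thus $[\,\Eup\ \Eyp\ \Euf\,]$ is the last block row
in~(\ref{e:smm}) times the inverse of the first three block rows. This is the LQ
formula for the least-squares regression of future outputs on the other data, as used
in SPC. It is a continuous function of the sample covariances, so
Lemma~\ref{l:regression} gives the following.

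\begin{theorem}
\label{t:noisy}
Suppose that the recorded signal satisfies the hypotheses of
Lemma~\ref{l:regression}, and that its sample covariances converge almost surely to
their expectations. As the record length tends to infinity, the maximal-order SMM
predictor converges almost surely. With $\Lamf$ taken as the limiting residual
covariance, the limit satisfies $\kappa\le\kbar(n,\Tp)\le n+2$.
\end{theorem}

For a stable plant driven by a white input, and possibly by white process noise, one
can take $n=\nx$. If the input is coloured by a stable filter, the order of that
filter is added to $n$.

\section{Consequences for Predictive Control}

Assume an exact SMM. The first consequence holds for any controller. Let the sensor
noise $d$ be stationary with $\cov(d(k))=\Sigma_v$, but with an arbitrary spectrum.
Integrating the bound of Theorem~\ref{t:main} against its spectral measure gives
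\[
\Exp{\|y_{\text{f,meas}}-\yfest\|^2_{\Lamf^{-1}}}\le(\nx+2)\,n_y\Tf .
\]
The nominal value is $n_y\Tf$. Wrongly assuming the noise to be white thus inflates
the normalised residual by a factor of at most $\nx+2$.

The second consequence is a stability margin. An optimal filter does not by itself
give margins to an output feedback loop~\cite{doyle}, so we consider the setting of
loop transfer recovery. Let $G$ be square, with an invertible feedthrough matrix and a
stable inverse. Apply the predictive controller of~\cite{smith} with no constraints
and with the input weight set to zero.

The matrix $\Euf$ is then block triangular and invertible, and the optimal input gives
$\yfest=0$. The first block row of~(\ref{e:residual}) becomes $\ymeas=Sd$, so $S$ is
the output sensitivity function of the loop. When $d=0$ the output vanishes after
finitely many steps and the state follows the stable zero dynamics. The loop is
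therefore internally stable. Let $\Lamf$ be the one-step residual covariance. By
Theorem~\ref{t:main} and the small gain theorem, the loop remains stable for every
plant $(I-\Delta)^{-1}G$ with $\Delta$ stable and
\[
\big\|\Sigma_v^{-1/2}\Delta\,\Lamf^{1/2}\big\|_\infty<\frac{1}{\sqrt{\nx+2}} .
\]
In the scalar case the Nyquist curve stays at a distance of at least
$\big(\Sigma_v/((\nx+2)\Lamf)\big)^{1/2}$ from the critical point. This is the Kalman
filter's formula for the margin, divided by $\sqrt{\nx+2}$.

\section{Conclusions}

The optimal SMM predictor keeps the Kalman filter's return difference inequality up to
a factor that is linear in the plant order and independent of both horizons. The
property comes from minimising the variance. Other unbiased predictors on the same
window do not share it.

The best factor that is valid for all windows lies between $\nx+1$ and $\nx+2$, and we
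have not closed this gap. The dependence on the window has been shown to be sharp only
for one-step prediction with $\nx/\Tp$ tending to a limit in $(0,1)$. For noisy
signal matrices our result concerns the long-record limit. It does not cover data in
which the sensor noise is fed back to the input.

\appendix

\subsection{A Sector Bound}

The proof of Lemma~\ref{l:parcor} rests on the following fact.

\begin{lemma}
\label{l:sector}
Let $M$ be an analytic $n\times n$ matrix function on $\mathbb{D}$ with
$\|M(z)\|\le1$, $\det M(0)\ne0$, and $M(z)=M(0)+O(z^t)$, where $t>n$. Suppose that
$\det(zI-M(z))$ vanishes at $n$ distinct points
$\lambda_1,\dots,\lambda_n\in\mathbb{D}$. Then
\[
\Big|\Arg\frac{\det M(0)}{\lambda_1\cdots\lambda_n}\Big|\le\frac{\pi n}{2t}.
\]
\end{lemma}

There is a real trigonometric polynomial of degree less than $t$, with mean
$\pi/(2t)$, that majorises $(\theta-\pi)/2$ on $(0,2\pi)$ \cite[Theorem~18]{vaaler}.
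The latter function gives the boundary values of the bounded harmonic function
$\Arg(1-\xi)$. Taking Poisson integrals, there are constants $c_l$ such that
\begin{equation}
\label{e:vaaler}
\Arg(1-\xi)\le\frac{\pi}{2t}+\operatorname{Re}\sum_{l=1}^{t-1}c_l\xi^l,
\qquad\xi\in\mathbb{D}.
\end{equation}

For $0<r<1$ let $M_r(z)=rM(rz)$. On $|z|=1$ define
$\ell(z)=\tr\log(I-z^{-1}M_r(z))$ by the power series of the logarithm, and let
$\Phi_r$ be its mean. Sum~(\ref{e:vaaler}) over the eigenvalues of $z^{-1}M_r(z)$ and
average over the circle. The mean of $z^{-l}\tr(M_r(z)^l)$ is the $l$th Taylor
coefficient of $\tr(M_r^l)$, which is zero for $1\le l<t$. Hence
$\operatorname{Im}\Phi_r\le\pi n/(2t)$. Applying~(\ref{e:vaaler}) to the conjugated
eigenvalues gives $\operatorname{Im}\Phi_r\ge-\pi n/(2t)$.

On the circle $\det(zI-M_r(z))=z^ne^{\ell(z)}$. This determinant therefore has exactly
$n$ zeros $z_1,\dots,z_n$ in $\mathbb{D}$, and equals $e^{f(z)}\prod_j(z-z_j)$ with
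$f$ analytic on the closed disc. Each $\log(1-z_j/z)$ has zero mean on the circle, so
$e^{\Phi_r}=e^{f(0)}$. Evaluating at $z=0$ gives
\[
r^n\det M(0)=e^{\Phi_r}z_1\cdots z_n .
\]
As $r\to1$ the determinants converge locally uniformly to $\det(zI-M(z))$, which is
nonzero at the origin. By Hurwitz's theorem the $n$ zeros $z_j$ converge to the $n$
distinct points $\lambda_j$. The claim follows because the sector is closed.\eop

\subsection{Proof of Lemma~\ref{l:parcor}}

\emph{Reduction to an innovations model.}
Take a minimal realisation of the covariances. If its dimension is zero then $w$ is
white and there is nothing to prove. The claim weakens as $n$ increases, so we may
assume that the dimension is $n$. Covariances are bounded, so $A_w$ has spectral
radius at most one.

For $0<r<1$, multiply the lag-$j$ covariance by $r^{|j|}$ and add $(1-r)I$ at lag
zero. This replaces $A_w$ by the stable matrix $rA_w$. The new spectral density is a
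Poisson integral of the spectral measure plus $(1-r)I$, and so is positive definite.
By canonical spectral factorisation~\cite{kailath} such a signal has an
$n$-dimensional innovations model,
\begin{align*}
x(k+1)&=Ax(k)+Be(k),\\
w(k)&=Cx(k)+e(k),
\end{align*}
with $e$ white and of positive definite covariance, and with both $A$ and $F=A-BC$
stable. (In this proof $A$ and $C$ do not refer to the plant.) After an arbitrarily
small perturbation, $(A,B)$ is controllable and $F$ has distinct nonzero eigenvalues.

As $w$ is nonsingular, $\Lambda_t$ and $\Lambda_{t-1}$ depend continuously on finitely
many covariances. It therefore suffices to treat such models. By changing the
coordinates of $w$ and $x$ we can also take $\cov(e)=I$ and $\cov(x)=I$, so that
$AA^*+BB^*=I$.

From $x(k+1)=Fx(k)+Bw(k)$ we see that $w(k)$ equals $CF^kx(0)+e(k)$ plus a linear
function of $w(0),\dots,w(k-1)$. Define $W=I+\sum_{k=0}^{t-1}(CF^k)^*CF^k$. The error
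covariance of $x(0)$, given $w(0),\dots,w(t-1)$, is then $W^{-1}$. Using the matrix
inversion lemma for the second line,
\begin{equation}
\label{e:lambda}
\begin{aligned}
\Lambda_t&=I+CF^tW^{-1}(CF^t)^*,\\
\Lambda_{t-1}^{-1}&=I-CF^{t-1}W^{-1}(CF^{t-1})^* .
\end{aligned}
\end{equation}

\emph{A first contraction.}
Complete $[\,A\ \ {-B}\,]$ to a unitary matrix $V$, and define $N$ by
\[
V=\begin{bmatrix}A&-B\\ A_2&B_2\end{bmatrix},\qquad
V\begin{bmatrix}I\\ C\end{bmatrix}=\begin{bmatrix}F\\ N\end{bmatrix}.
\]
Then $I+C^*C=F^*F+N^*N$, and the definition of $W$ gives
\begin{equation}
\label{e:stein}
W+(CF^t)^*CF^t=F^*WF+N^*N .
\end{equation}
Let $\Theta_0(z)=B_2^*-zB^*(I-zA^*)^{-1}A_2^*$. For any vector $b$, the choice
$a=(I-zA^*)^{-1}A_2^*b$ gives $V^*\col(za,b)=\col(a,\Theta_0(z)b)$. Comparing norms
shows that $\|\Theta_0\|\le1$ on $\mathbb{D}$.

If $F\phi=\lambda\phi$, then $V^*\col(\lambda\phi,N\phi)=\col(\phi,C\phi)$, which
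implies that $C\phi=\Theta_0(\lambda)N\phi$. With $\Theta(z)=z^t\Theta_0(z)$ we obtain
\begin{equation}
\label{e:interp}
CF^t\phi=\Theta(\lambda)N\phi .
\end{equation}

\emph{A second contraction.}
Define
\begin{align*}
\tilde F&=W^{1/2}FW^{-1/2},&H&=CF^tW^{-1/2},\\
Z&=NF^{-1}W^{-1/2},&Y&=(I+ZZ^*)^{-1/2}.
\end{align*}
Then $\Lambda_t=I+HH^*$, and~(\ref{e:stein}) becomes
\begin{equation}
\label{e:stein2}
I+H^*H=\tilde F^*(I+Z^*Z)\tilde F .
\end{equation}
For any square $\Gamma$ with $\|\Gamma\|\le1$, let
\begin{align*}
U={}&\begin{bmatrix}I\\ Z\end{bmatrix}\tilde F(I+H^*H)^{-1}
\begin{bmatrix}I&H^*\end{bmatrix}\\
&+\begin{bmatrix}-Z^*\\ I\end{bmatrix}Y\Gamma\Lambda_t^{-1/2}
\begin{bmatrix}-H&I\end{bmatrix}.
\end{align*}
By~(\ref{e:stein2}) the first term is a partial isometry from the range of
$\col(I,H)$ onto that of $\col(I,Z)$. The second acts between their orthogonal
complements and has norm $\|\Gamma\|$. Hence $\|U\|\le1$ and
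$U\col(I,H)=\col(\tilde F,Z\tilde F)$. In terms of the blocks of $U$, put
\[
M=U_{11}+U_{12}\Theta(I-U_{22}\Theta)^{-1}U_{21}.
\]
This function is analytic on $\mathbb{D}$ and equals $U_{11}+O(z^t)$. For any $a$, the
choice $b=(I-U_{22}\Theta)^{-1}U_{21}a$ gives $U\col(a,\Theta b)=\col(Ma,b)$, so
$\|M\|\le1$.

If $F\phi=\lambda\phi$ and $a=W^{1/2}\phi$, then~(\ref{e:interp}) gives
\[
U\col(a,\Theta(\lambda)N\phi)=\col(\lambda a,N\phi),
\]
and so $M(\lambda)a=\lambda a$. Thus $\det(zI-M(z))$ vanishes at the $n$ eigenvalues
of $F$.

\emph{The determinant at the origin.}
We have
\[
M(0)=\tilde F(I+H^*H)^{-1}+Z^*Y\Gamma\Lambda_t^{-1/2}H .
\]
Sylvester's determinant identity and $H(I+H^*H)=\Lambda_tH$ give
\[
\frac{\det M(0)}{\det F}=\frac{\det(I+\Gamma\alpha)}{\det\Lambda_t},\quad
\alpha=\Lambda_t^{1/2}H\tilde F^{-1}Z^*Y .
\]
To evaluate $\alpha\alpha^*$, note that $Z^*Y^2Z=I-(I+Z^*Z)^{-1}$.
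By~(\ref{e:lambda}), $H\tilde F^{-1}(H\tilde F^{-1})^*=I-\Lambda_{t-1}^{-1}$.
By~(\ref{e:stein2}),
\begin{align*}
H\tilde F^{-1}&(I+Z^*Z)^{-1}(H\tilde F^{-1})^*\\
&=H(I+H^*H)^{-1}H^*=I-\Lambda_t^{-1}.
\end{align*}
Subtracting these two expressions gives
\begin{equation}
\label{e:alpha}
\alpha\alpha^*=I-\Lambda_t^{1/2}\Lambda_{t-1}^{-1}\Lambda_t^{1/2}.
\end{equation}
In particular $\sigma=\|\alpha\|<1$. Choose unit vectors with $\alpha a=\sigma b$, and
take $\Gamma=\xi ab^*$ with $|\xi|=1$. Then $\det(I+\Gamma\alpha)=1+\xi\sigma\ne0$,
and Lemma~\ref{l:sector} gives $|\Arg(1+\xi\sigma)|\le\pi n/(2t)$. The maximum of the
left side over $\xi$ is $\arcsin\sigma$. Therefore $\sigma\le\sin(\pi n/(2t))$, which
by~(\ref{e:alpha}) is the claim.\eop

\subsection{Proof of Lemma~\ref{l:increment}}

Let $t=T+1$. If $t\le n+1$, the increment is at most $J_t\le n+1\le\kbar(n,T)$.
Otherwise define
\[
\nu=\frac{n+1}{t}<1,\quad\tau=\tan\frac{\pi\nu}{4},\quad
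\gamma=\sin\frac{\pi\nu}{2},
\]
and
\[
\epsilon=\frac{1-\gamma}{1+\gamma}=\Big(\frac{1-\tau}{1+\tau}\Big)^2
\le e^{-4\tau}\le e^{-\pi\nu}.
\]

\emph{Adding the sinusoid.}
Let $\tilde w(k)=w(k)+\beta h\zeta^k$, where $\beta$ has variance $\mu$ and is
uncorrelated with $w$. This signal is stationary, nonsingular, and of order at most
$n+1$. The best linear estimate of $\beta$ from $s$ consecutive samples has error
variance $p_s=1/(J_s+\mu^{-1})$. The position of the window does not matter, as a
shift multiplies $h_s$ by a scalar of modulus one.

Fix $s\ge t$ and work in the Hilbert space of random variables. Regress
$\tilde w(s)$ and $\tilde w(0)$ on $\tilde w(1),\dots,\tilde w(s-1)$. Let ${\cal F}$
and ${\cal B}$ be the spans of the components of the two residuals, and let $\Pi$
denote orthogonal projection. Then
\begin{align*}
\|\Pi_{\cal F}\beta\|^2=\|\Pi_{\cal B}\beta\|^2&=p_{s-1}-p_s,\\
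\|\Pi_{{\cal F}+{\cal B}}\beta\|^2&=p_{s-1}-p_{s+1}.
\end{align*}
Lemma~\ref{l:parcor}, applied to $\tilde w$ at lag $s$, implies that
$\|f-\Pi_{\cal B}f\|^2\ge(1-\gamma^2)\|f\|^2$ for $f\in{\cal F}$. The cosine of the
angle between ${\cal F}$ and ${\cal B}$ is thus at most $\gamma$. The map
$(f,b)\mapsto f+b$ on ${\cal F}\times{\cal B}$ has squared norm at most $1+\gamma$,
and so does its adjoint. Applying the adjoint to $\Pi_{{\cal F}+{\cal B}}\beta$ gives
\[
2(p_{s-1}-p_s)\le(1+\gamma)(p_{s-1}-p_{s+1}).
\]
Now let $\mu\to\infty$, so that $p_s=1/J_s\ge1/s$. Rearranging,
\begin{equation}
\label{e:decay}
p_s-p_{s+1}\ge\epsilon\,(p_{s-1}-p_s),\qquad s\ge t .
\end{equation}

\emph{Looking $j$ samples ahead.}
Let $\delta=p_{t-1}-p_t$, which we may assume to be positive. For an integer $j\ge1$
put $b=1/(t+j)$ and $c=(1-\epsilon^j)/(1-\epsilon)$. Iterating~(\ref{e:decay}) and
using $p_{t+j}\ge b$ gives
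\[
p_t\ge b+\epsilon c\delta,\qquad p_{t-1}\ge b+(1+\epsilon c)\delta\ge c\delta+b .
\]
By the Cauchy--Schwarz inequality, $p_tp_{t-1}\ge bc\delta(1+\sqrt\epsilon)^2$. As
$(1-\sqrt\epsilon)/(1+\sqrt\epsilon)=\tau$, we conclude that
\begin{equation}
\label{e:master}
J_t-J_{t-1}=\frac{\delta}{p_tp_{t-1}}\le\frac{(t+j)\,\tau}{1-\epsilon^j}.
\end{equation}

\emph{The first bound.}
Take $j=\lfloor1/\nu\rfloor$. Then $(t+j)\nu\le n+2$, and it suffices to show that
\[
\tau/\nu+\epsilon^j\le1 .
\]
If $\nu\le1/2$, then $j\ge2$ and $j\nu>j/(j+1)\ge2/3$. The left side is at most
$2\tan(\pi/8)+e^{-2\pi/3}<0.83+0.13$. If $\nu>1/2$, then $j=1$ and the left side is
\[
\frac{\tan(\pi\nu/4)}{\nu}+\tan^2\frac{\pi(1-\nu)}{4}.
\]
Both terms are convex in $\nu$, as the tangent has nonnegative Taylor coefficients.
Their sum equals $2(\sqrt2-1)+(\sqrt2-1)^2=1$ at $\nu=1/2$, and equals $1$ at $\nu=1$.
It is therefore at most one in between.

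\emph{The second bound.}
Note that $m=(t+1)\tau$. Let $\ell=\log(1+4m)$ and take
$j=\lceil\ell/(4\tau)\rceil$. Then $(t+j)\tau\le m+\ell/4$ and
$\epsilon^j\le1/(1+4m)$. As $\ell\le4m$, the right side of~(\ref{e:master}) is at most
\[
\Big(m+\frac\ell4\Big)\Big(1+\frac1{4m}\Big)\le m+\frac\ell4+\frac12 .
\]
This completes the proof.\eop

\subsection{Proof of Theorem~\ref{t:main}}

Let $(A,C)$ be as in Section~\ref{ss:smm}. Take a white signal
$\xi(k)\in\mathbb{R}^{\nx}$ with covariance $\mu I$, uncorrelated with $v$, and define
\[
\tilde u(k)=\xi(k+1)-A\xi(k),\qquad\tilde y(k)=C\xi(k)+v(k).
\]
The signal $w=\col(\tilde u,\tilde y)$ is stationary for every $A$. It is
nonsingular, because $w(k)$ contains the term $\col(\xi(k+1),v(k))$, which is
uncorrelated with the rest of $w(k)$ and with all earlier samples. Its lag-one
covariance is $\mu\col(-A,C)\,[\,I\ \ 0\,]$ and all higher lags vanish. Its order is
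therefore at most $\nx$, with $A_w=0$, and Lemma~\ref{l:regression} applies.

Consider the window $0\le k<T$, where $T=\Tp+\Tf$. Up to linear functions of
$\tilde u(0),\dots,\tilde u(T-1)$, the past and future outputs are
$\Op\xi(0)+v_{\text{p}}$ and $\Of\xi(0)+v_{\text{f}}$. These inputs, together with
$\xi(0)$, are an invertible transformation of $\xi(0),\dots,\xi(T)$. The residual of
$\xi(0)$ after regression on the inputs thus has covariance $\mu P$, with $P\succ0$
independent of $\mu$. The matrices in Lemma~\ref{l:regression} are
\[
\Eyp=\Of X_\mu\Op^T\Sigma_V^{-1},\quad
\Lamf=I_{\Tf}\otimes\Sigma_v+\Of X_\mu\Of^T,
\]
where $X_\mu=(\Op^T\Sigma_V^{-1}\Op+\mu^{-1}P^{-1})^{-1}$. As $\Op$ has full column
rank, they converge to those of the BLUE when $\mu\to\infty$. The bound
$\kappa\le\kbar(\nx,\Tp)$ passes to the limit.\eop

\subsection{Proof of Theorem~\ref{t:sharp}}

Take $\Sigma_v=1$ and write $T=\Tp$. For a minimal single-output plant $\kappa$
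depends only on the poles, and does so continuously. The plants below have their
poles on the unit circle, so the statement about stable plants follows by moving them
slightly inwards.

To show {\it a)} note that $\Lamf$ is the sum of the squares of the $T+1$
coefficients of $S$. Hence $\kappa\le T+1=n+1$. Following~\cite[Theorem~2.1]{adt},
take as poles the $(n+1)$th roots of unity other than $1$. The unbiased predictor is
unique and $S=1+z^{-1}+\dots+z^{-n}$. Thus $\Lamf=S(1)=n+1$ and $\kappa=n+1$.

In {\it b)} the upper bound follows from Theorem~\ref{t:main}, because $m$
in~(\ref{e:kbar}) increases with $n$ and $m/T\to\tan(\pi\nu/4)$. For the lower bound,
let $\rho_t$ be the squared distance in $\mathbb{C}^t$ from the vector of ones,
$\mathbf 1$, to the free responses. The least-squares updating formula gives
\begin{equation}
\label{e:rls}
\kappa\ge|S(1)|^2/\Lamf=\rho_{T+1}-\rho_T .
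\end{equation}
We use the real plant whose poles are $e^{2\pi il/L}$, $0<|l|\le\nu_1L/2$. The integer
$L$ and the number $\nu_1\in(0,1)$ are chosen at the end.

\emph{An exact formula.}
Let $D$ be the matrix with the orthonormal columns
$L^{-1/2}\col(e^{2\pi ikl/L})_{k=0}^{L-1}$, for $|l|\le\nu_1L/2$. Let $D_g$ consist of
its last $g$ rows, where $L-g$ is at least the number of columns. On the first $L-g$
rows the columns have the Gram matrix $I-D_g^*D_g\succ0$. The squared distance from
the column $l=0$ to the span of the others is $\rho_{L-g}/L$. This is the reciprocal
of the corresponding diagonal entry of the inverse Gram matrix. The matrix inversion
lemma then gives
\begin{equation}
\label{e:rho}
\rho_{L-g}=\frac{L}{1+K_g/L},\quad
K_g=\mathbf 1^*(I-D_gD_g^*)^{-1}\mathbf 1 .
\end{equation}
The matrix $I-D_gD_g^*$ is the sum of the outer products of the omitted Fourier
columns, restricted to those $g$ rows. Therefore
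\begin{equation}
\label{e:Kg}
K_g=\max_{\deg Q<g}\ \frac{|Q(1)|^2}{L^{-1}\sum_\omega|Q(\omega)|^2},
\end{equation}
where $\omega$ runs over the $L$th roots of unity on the arc
${\cal A}=\{e^{i\theta}:\pi\nu_1<\theta<2\pi-\pi\nu_1\}$.

\emph{Asymptotics of $K_g$.}
Suppose that $g\to\infty$, $\nu_1\to\nu$ and $g^4/L\to0$. Define
\[
q(\nu)=\sec\frac{\pi\nu}{2}+\tan\frac{\pi\nu}{2}
=\frac{1+\tan(\pi\nu/4)}{1-\tan(\pi\nu/4)} .
\]
We claim that there is a constant $C_\nu>0$, depending only on $\nu$, such that
\begin{equation}
\label{e:Kasym}
K_g=(C_\nu+o(1))\,q(\nu_1)^{2g}.
\end{equation}

Videnskii's inequality~\cite[Section~5.1]{borwein} gives $\max|f'|=O(g^2)\max|f|$ for
trigonometric polynomials $f$ of degree at most $g$. The maxima are over an arc, and
the constant is uniform for arc lengths in a compact subset of $(0,2\pi)$. For
$f=|Q|^2$ it follows that $\max_{\cal A}f=O(g^2)\int_{\cal A}f$. The denominator
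in~(\ref{e:Kg}) is a Riemann sum, and so equals
$(1+O(g^4/L))\int_{\cal A}|Q|^2d\theta/2\pi$, uniformly in $Q$.

For the integral problem, split $e^{-i(g-1)\theta/2}Q(e^{i\theta})$ into its even and
odd parts in $\theta$. These are orthogonal over $\pi\nu_1<|\theta|<\pi$, and the odd
part vanishes at $\theta=0$. It therefore suffices to consider the even part. This is
an arbitrary polynomial in $\xi=\cos(\theta/2)/c$, where $c=\cos(\pi\nu_1/2)$, of
degree at most $g-1$ and with the parity of $g-1$. The measure $d\theta/2\pi$ on
${\cal A}$ becomes
\[
\frac{c\,d\xi}{\pi\sqrt{1-c^2\xi^2}},\qquad-1<\xi<1 .
\]
This weight converges uniformly to an even weight that is smooth and positive on
$[-1,1]$. Let $P_l$ be the orthonormal polynomials of the limiting weight. Then
\[
K_g=(1+o(1))\big(P_{g-1}(1/c)^2+P_{g-3}(1/c)^2+\cdots\big).
\]
By Szeg\H{o}'s theorem~\cite[Theorem~12.1.2]{szego}, the ratio
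$P_l(\xi)/(\xi+\sqrt{\xi^2-1})^l$ converges to a positive continuous function,
uniformly on compact subsets of $(1,\infty)$. At $\xi=1/c$ we have
$\xi+\sqrt{\xi^2-1}=q(\nu_1)$. Summing the geometric series proves~(\ref{e:Kasym}).

\emph{Choice of the parameters.}
Let $\nu_0=n/(T+\log^2T)$, which tends to $\nu$. Let $g$ be the least integer with
$C_\nu q(\nu_0)^{2g+1}\ge T$. Then $g\to\infty$ and $g=O(\log T)$. Choose
$\nu_1\le\nu_0$ so that $C_\nu q(\nu_1)^{2g+1}=T$. The minimality of $g$ gives
$q(\nu_1)^{2g+1}>q(\nu_0)^{2g-1}$, and hence $\nu_1\to\nu$. Take $L=T+g+1$. For large
$T$ the plant order is at most $\nu_1L\le n$.

Write $q=q(\nu)$. By~(\ref{e:Kasym}), $K_g/L\to1/q$ and $K_{g+1}/L\to q$. As
$T+1=L-g$, equation~(\ref{e:rho}) gives
\[
\frac{\rho_{T+1}-\rho_T}{T}\ \longrightarrow\
\frac{q}{q+1}-\frac{1}{q+1}=\tan\frac{\pi\nu}{4}.
\]
With~(\ref{e:rls}) this is the required lower bound.\eop

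\begin{thebibliography}{99}

\bibitem{kalman}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J.\ Basic
Engineering}, vol.~86, pp. 51--60, 1964.

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{shaked}
U.~Shaked, ``Guaranteed stability margins for the discrete-time linear quadratic
optimal regulator,'' \emph{IEEE Trans.\ Automatic Control}, vol.~31, pp. 162--165,
1986.

\bibitem{favoreel}
W.~Favoreel, B.~De~Moor, and M.~Gevers, ``SPC: Subspace predictive control,'' in
\emph{Proc.\ IFAC World Congress}, 1999, pp. 4004--4009.

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L. De~Moor, ``A note on persistency
of excitation,'' \emph{Systems \& Control Letters}, vol.~54, pp. 325--329, 2005.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D\"{o}rfler, ``Data-enabled predictive control: In the
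shallows of the DeePC,'' in \emph{Proc.\ European Control Conference}, 2019, pp.
307--312.

\bibitem{smith}
R.~S. Smith, M.~Abdalmoaty, and M.~Yin, ``Optimal data-driven prediction and
predictive control using signal matrix models,'' arXiv:2403.15329, 2024.

\bibitem{kwon}
W.~H. Kwon, P.~S. Kim, and S.~H. Han, ``A receding horizon unbiased FIR filter for
discrete-time state space models,'' \emph{Automatica}, vol.~38, pp. 545--551, 2002.

\bibitem{bitmead}
R.~R. Bitmead, M.~Gevers, and V.~Wertz, \emph{Adaptive Optimal Control: The Thinking
Man's GPC}. Prentice-Hall, 1990.

\bibitem{adt}
A.~Aptekarev, S.~Denisov, and D.~Tulyakov, ``On a problem by Steklov,'' \emph{J.\
Amer.\ Math.\ Soc.}, vol.~29, pp. 1117--1165, 2016. Theorem numbers refer to
arXiv:1402.1145.

\bibitem{denisov}
S.~Denisov, ``On the size of the polynomials orthonormal on the unit circle with
respect to a measure which is a sum of the Lebesgue measure and $P$ point masses,''
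\emph{Proc.\ Amer.\ Math.\ Soc.}, vol. 144, pp. 1029--1039, 2016.

\bibitem{erdelyi}
T.~Erd\'{e}lyi, ``Inequalities for exponential sums,'' \emph{Sbornik: Mathematics},
vol. 208, pp. 433--464, 2017.

\bibitem{ostrovskii}
D.~M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,''
arXiv:2411.03383, 2024, revised 2026.

\bibitem{nevai}
P.~Nevai, T.~Erd\'{e}lyi, and A.~P. Magnus, ``Generalized Jacobi weights, Christoffel
functions, and Jacobi polynomials,'' \emph{SIAM J.\ Math.\ Anal.}, vol.~25, pp.
602--614, 1994.

\bibitem{agler}
J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}.
American Mathematical Society, 2002.

\bibitem{vaaler}
J.~D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull.\ Amer.\
Math.\ Soc.}, vol.~12, pp. 183--216, 1985.

\bibitem{inoue}
A.~Inoue, ``AR and MA representation of partial autocorrelation functions, with
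applications,'' \emph{Probab.\ Theory Related Fields}, vol. 140, pp. 523--551, 2008.

\bibitem{doyle}
J.~C. Doyle, ``Guaranteed margins for LQG regulators,'' \emph{IEEE Trans.\ Automatic
Control}, vol.~23, pp. 756--757, 1978.

\bibitem{kailath}
T.~Kailath, A.~H. Sayed, and B.~Hassibi, \emph{Linear Estimation}. Prentice-Hall,
2000.

\bibitem{borwein}
P.~Borwein and T.~Erd\'{e}lyi, \emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.

\bibitem{szego}
G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society,
1975.

\end{thebibliography}
\end{document}
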